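# Regret-Optimal Wasserstein-Robust Kalman Filtering: Logarithmic Rates and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Nietert and Kuhn showed that a 2-Wasserstein perturbation of size $\varepsilon$ costs regret of order $\kappa\varepsilon^2$ in least-squares regression, where $\kappa$ is a condition number. We determine this cost when decisions must be causal, as in Kalman filtering, and find that the static rate fails. Over a horizon $T$, against causal linear filters of gain at most $B$, the minimax rate is $\kappa\varepsilon^2\min\{T,\log(eB/\sqrt\kappa)\}$. Spectral-norm regularization attains it without knowing $\kappa$ or $B$, while distributionally robust optimization can incur regret of order $\varepsilon\sqrt T$.

We then find the exact long-horizon minimax regret of every uniformly well-conditioned process. It equals $(2k\nu+o(1))\log B$, where $\nu$ is the peak advantage of smoothing over filtering and $k$ is an integer that jumps at explicit radii. For stationary processes, $k=\lfloor\varepsilon^2/\lambda\rfloor$ between jumps, with $\lambda$ the bottom of the observation spectrum. Without a gain bound, the regret per step is a second staircase, which we also identify. Our main tool is an entropy inequality. It further shows that the Kalman filter is within $O(\varepsilon^2)$ of the best nonlinear filter when Gaussian sensor noise is left unperturbed.

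## 1 Introduction

Filtering and control are central applications of Wasserstein distributionally robust optimization (DRO) [2–5]. There, a designer minimizes the worst-case cost over perturbations of a nominal law. Nietert and Kuhn [1] instead judge a decision by its excess cost under the unknown true law. For linear regression, they prove that one condition number controls this regret at every radius and in every dimension. Their decisions see all features at once, whereas a filter or controller sees only the past. This leads to our question:

> *How much regret does a Wasserstein perturbation force when decisions must be causal?*

Let $X=(X_1,\dots,X_T)$ be observations in $\mathbb R^p$ and $Y=(Y_1,\dots,Y_T)$ responses in $\mathbb R^m$. All laws have finite second moments. A map is *causal* if its $t$th output depends only on its first $t$ inputs. Let $\mathcal A$ be the space of causal, that is, block lower-triangular, matrices. The risk of a matrix $A$ is $L(A,P)=\mathbb E_P|Y-AX|^2$, and its *gain* is $\|A\|_{\rm op}$. For $B\le\infty$, the ex-ante regret against filters of gain at most $B$ is

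$$R_B(A,P)=L(A,P)-\inf\{L(A',P):A'\in\mathcal A,\ \|A'\|_{\rm op}\le B\}.$$

Write $\mathcal P^*$ for the laws with $\Sigma_X=\mathbb E[XX^\top]\succ0$. Each $P\in\mathcal P^*$ has a unique optimal filter $A_P\in\mathcal A$. For state-space models this is the Kalman filter. With $E=Y-A_PX$, set

$$\lambda_P=\lambda_{\min}(\Sigma_X),\qquad \sigma_P^2=\lambda_{\max}(\mathbb E[EE^\top]),\qquad \kappa_P=1+\|A_P\|_{\rm op}^2+\sigma_P^2/\lambda_P .$$

For $T=1$, $\kappa_P$ lies between the condition number of [1] and twice that number.

We use the adversary of [1]. An estimator $\hat A$ sees a source law, returns a filter in $\mathcal A$, and is evaluated at a target law. The reference law $P$ may be either of the two. With $\mathcal B_\varepsilon(P)$ the 2-Wasserstein ball, define

$$R_{\varepsilon,B}(\hat A,P)=\sup_{Q\in\mathcal B_\varepsilon(P)}\max\{R_B(\hat A[P],Q),\,R_B(\hat A[Q],P)\},\qquad R^\star_{\varepsilon,B}(P)=\inf_{A\in\mathcal A}\sup_{Q\in\mathcal B_\varepsilon(P)}R_B(A,Q).$$

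For $\mathcal G(\kappa)=\{P\in\mathcal P^*:\kappa_P\le\kappa\}$, let $R^\star_{\varepsilon,B}(\mathcal G(\kappa))=\inf_{\hat A}\sup_{P\in\mathcal G(\kappa)}R_{\varepsilon,B}(\hat A,P)$.

**Robust filters.** We compare DRO with the causal version of spectral-norm regularization (SNR) [1]:

$$\mathsf{DRO}_\varepsilon[P]\in\arg\min_{A\in\mathcal A}\sup_{Q\in\mathcal B_\varepsilon(P)}L(A,Q),\qquad \mathsf{SNR}_\varepsilon[P]\in\arg\min_{A\in\mathcal A}L(A,P)+\varepsilon^2\|A\|_{\rm op}^2 .$$

The second is a mixed $H_2/H_\infty$ criterion and can be written as a semidefinite program. Our results hold for any choice of minimizer.

**Worst-case guarantees.** Causality multiplies the minimax rate by the logarithm of the benchmark's gain, up to a maximum factor of $T$. SNR attains this rate. When $\varepsilon^2=\rho^2T$, its regret per step is $O(\kappa\rho^2\log(eB))$, while that of DRO can be of order $\rho$.

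**Exact guarantees.** For a given process, the leading term of the minimax regret is a step function of the radius. By erasing $k$ linear combinations of the observations, the adversary gives a causal benchmark $k$ channels of information about the future. Shrinking a combination by a fixed factor has no leading-order effect. Table 1 summarizes the results.

| Setting | Minimax regret | Reference |
|---|---|---|
| Static, class $\mathcal G(\kappa)$ | $\asymp\kappa\varepsilon^2$ | [1] |
| Causal, class $\mathcal G(\kappa)$ | $\asymp\kappa\varepsilon^2\min\{T,\log(eB/\sqrt\kappa)\}$ | Theorem 3.2 |
| Each regular process, $T\to\infty$, then $B\to\infty$ | $(2k\nu+o(1))\log B$ | Theorem 4.2 |
| Each regular stationary process, $B=\infty$ | $(\mu_0-\mu_k+o(1))\,T$ | Theorem 4.3 |

*Table 1. Here $k$ is the number of directions the adversary can erase, and $\mu_k$ is the least error per step of a filter given $k$ linear measurements of the whole record in advance.*

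### 1.1 Related Work

The closest work is [1], from which we take the adversary, the SNR penalty and a static stability bound. Wasserstein-robust filtering and control are studied in [2–5] under worst-case cost, and in [6] under regret against a clairvoyant controller. Martin and Belgioioso [7] bound the excess cost of a DRO controller to first order in the radius.

Fiechtner and Blanchet [8, 9] solve ex-ante regret problems for affine state-feedback control when disturbances are independent across time. Our adversary may change the temporal dependence, and this creates the thresholds. Minimax regret estimation under other uncertainty models appears in [10, 11].

The sensitivity of causal filters to the spectrum is classical. It is visible in the Kolmogorov–Szegő formula and is studied, for example, in [12]. We are not aware of earlier rates or thresholds for the resulting regret. Our entropy inequality rests on a finite-dimensional Girsanov–Ramer change of variables [13]. It is a relative of Weissman's identity between causal mismatch and relative entropy in continuous-time Gaussian channels [14].

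### 1.2 Preliminaries

**Notation.** For random vectors, $\langle U,V\rangle=\mathbb E[U^\top V]$ and $\|U\|^2=\langle U,U\rangle$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

The *smoother* is $A^\circ=\mathbb E[YX^\top]\Sigma_X^{-1}$. Put $J=A^\circ-A_P$ and $\nu_P=\lambda_{\max}(J\Sigma_XJ^\top)$. The two terms of $E=JX+(Y-A^\circ X)$ have zero cross moments, so $\nu_P\le\sigma_P^2$. Let $\Lambda_k(P)$ be the sum of the $k$ smallest eigenvalues of $\Sigma_X$.

**Perturbations.** For $Q\in\mathcal B_\varepsilon(P)$, take a coupling $(X',Y')=(X,Y)+\Delta\sim Q$ with $\Delta=(\Delta_X,\Delta_Y)$ and $\|\Delta\|\le\varepsilon$. Write $E'=Y'-A_PX'$. For every matrix $D$,

$$L(A_P,Q)-L(A_P+D,Q)=2\langle DX',E'\rangle-\|DX'\|^2,\tag{1}$$

$$\|E'-E\|\le\sqrt{\kappa_P}\,\varepsilon,\qquad |\langle D\Delta_X,E\rangle|\le\sigma_P\,\varepsilon\,\|D\|_{\rm F}.\tag{2}$$

The normal equations give $\mathbb E[E_tX_s^\top]=0$ for $s\le t$. Hence $\langle DX,E\rangle=0$ for $D\in\mathcal A$.

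**Lemma 1.1 (Static stability; [1, Theorem 2.2 and Lemma 3.1]).** *If $T=1$, $P\in\mathcal P^*$ and $Q\in\mathcal B_\varepsilon(P)$, then $R_\infty(A_P,Q)\le4\kappa_P\varepsilon^2$.*

For general $T$, the regression of $Y_t$ on $(X_1,\dots,X_t)$ has condition number at most $\kappa_P$. So for $D\in\mathcal A$, each time step contributes at most $4\kappa_P\varepsilon^2$ to (1), and

$$R_\infty(A_P,Q)\le4T\kappa_P\varepsilon^2.\tag{3}$$

## 2 Entropy and Causal Regret Stability

To improve on (3), we must treat all time steps together. Relative entropy does this.

**Lemma 2.1 (Entropy inequality).** *Let $P\in\mathcal P^*$ be a centered Gaussian law, and let $\mathrm{KL}(Q\|P)<\infty$. Every measurable causal map $g$ with $\mathbb E_Q|g(X)|^2<\infty$ satisfies*

$$\mathbb E_Q\big[g(X)^\top(Y-A_PX)\big]\le\sigma_P\sqrt{2\,\mathrm{KL}(Q\|P)\;\mathbb E_Q|g(X)|^2}.$$

*Proof.* Under $P$, write $X=\Sigma_X^{1/2}w_1$ and $E=Sw$, where $w=(w_1,w_2)$ has the standard Gaussian density $\varphi$ and $S=(S_1\ S_2)$. For a causal map $u$, let $\Psi(w)=w-S^\top u(X)$. In the coordinates $(x,w_2)$, this map is

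$$(x,w_2)\mapsto\big(x-\mathbb E_P[XE^\top]\,u(x),\ w_2-S_2^\top u(x)\big).$$

By the normal equations, $\mathbb E_P[XE^\top]$ is strictly block lower triangular. Thus each of $x_1,\dots,x_T,w_2$ is translated by a function of the preceding blocks. By Fubini's theorem, $\Psi$ preserves Lebesgue measure. Therefore

$$1=\int\varphi(\Psi(w))\,dw=\mathbb E_P\exp\big(u^\top E-\tfrac12|S^\top u|^2\big)\ge\mathbb E_P\exp\big(u^\top E-\tfrac12\sigma_P^2|u|^2\big).$$

The Donsker–Varadhan inequality gives

$$\mathbb E_Q[u^\top(Y-A_PX)]\le\tfrac12\sigma_P^2\,\mathbb E_Q|u|^2+\mathrm{KL}(Q\|P).$$

Take $u=ag$, divide by $a$, and optimize over $a>0$. ∎

A Wasserstein ball contains laws of infinite relative entropy. For linear filters, however, only second moments matter, and the only obstruction is a nearly erased direction of $X'$. Adding a little noise repairs such directions. Filters of bounded gain barely notice the noise, and the entropy becomes logarithmic in its size.

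**Lemma 2.2 (Causal regret stability).** *Let $P\in\mathcal P^*$, $Q\in\mathcal B_\varepsilon(P)$ and $\tau\in(0,1]$. For all $D\in\mathcal A$,*

$$\langle DX',E'\rangle\le c_\tau\big(\|DX'\|^2+\tau^2\varepsilon^2\|D\|_{\rm op}^2\big)^{1/2},\qquad c_\tau=5\sqrt{\kappa_P}\,\varepsilon+\sqrt{\nu_Ph_\tau},\tag{4}$$

*with either of the following choices.*

*(i) $h_\tau=2\big(2+\log(2/\tau^2)\big)\varepsilon^2/\lambda_P$. In this case $c_\tau^2\lesssim\kappa_P\varepsilon^2\log(e/\tau)$.*

*(ii) $h_\tau=k\log(2/\tau^2)+4\log(e/s)\,\varepsilon^2/\lambda_P$, provided that $0\le k<pT$, $s\in(0,1)$ and $\|\Delta_X\|\le(1-s)\sqrt{\Lambda_{k+1}(P)}$.*

*Consequently, for $\|A_P\|_{\rm op}\le B<\infty$,*

$$R_B(A_P,Q)\le c_\tau^2+4\tau^2B^2\varepsilon^2.\tag{5}$$

The proof is in Appendix A. Neither law needs to be Gaussian.

## 3 Minimax Rates at Every Horizon

Stability reduces both the minimax regret and the regret of SNR to one quantity,

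$$\Phi_{\varepsilon,B}(P)=\sup_{Q\in\mathcal B_\varepsilon(P)}R_B(A_P,Q).$$

**Lemma 3.1 (Reduction to the nominal filter).** *Let $P\in\mathcal P^*$ and $\|A_P\|_{\rm op}\le B\le\infty$. For an absolute constant $C$,*

$$\Big(\sqrt{\Phi_{\varepsilon,B}(P)}-\sqrt{\kappa_P}\,\varepsilon\Big)_+^2\le R^\star_{\varepsilon,B}(P)\le R_{\varepsilon,B}(\mathsf{SNR}_\varepsilon,P)\le\Phi_{\varepsilon,B}(P)+C\kappa_P\varepsilon^2.$$

*Moreover, for $Q\in\mathcal B_\varepsilon(P)$, the filter $\mathsf{SNR}_\varepsilon[Q]$ has gain $O(\sqrt{\kappa_P})$ and satisfies $R_\infty(\mathsf{SNR}_\varepsilon[Q],P)\lesssim\kappa_P\varepsilon^2$.*

*Proof.* For the first inequality, fix $A=A_P+D\in\mathcal A$ and $Q\in\mathcal B_\varepsilon(P)$. Let $r=\max\{R_B(A,P),R_B(A,Q)\}$. Then $\lambda_P\|D\|_{\rm F}^2\le\|DX\|^2=R_B(A,P)\le r$. By (1) and (2),

$$\begin{aligned}R_B(A_P,Q)-R_B(A,Q)&=2\langle D\Delta_X,E\rangle+2\langle DX',E'-E\rangle-\|DX'\|^2\\&\le2\sqrt{\kappa_Pr}\,\varepsilon+\kappa_P\varepsilon^2.\end{aligned}$$

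Hence $R_B(A_P,Q)\le(\sqrt r+\sqrt{\kappa_P}\,\varepsilon)^2$, as required. The second inequality follows from the definitions.

For the rest, let the source $Q_{\rm s}$ and target $Q_{\rm t}$ both lie in $\mathcal B_\varepsilon(P)$. Set $\|D\|_Q^2=\mathbb E_Q|DX|^2+\varepsilon^2\|D\|_{\rm op}^2$. The two laws are within distance $2\varepsilon$, so $\|D\|_{Q_{\rm t}}\le3\|D\|_{Q_{\rm s}}$. Applying (4) to $\pm D$ with $\tau=1$ and choice (i) gives, throughout the ball,

$$\big|L(A_P+D,Q)-L(A_P,Q)-\mathbb E_Q|DX|^2\big|\le2c_1\|D\|_Q,\qquad c_1\lesssim\sqrt{\kappa_P}\,\varepsilon.\tag{6}$$

Write $\mathsf{SNR}_\varepsilon[Q_{\rm s}]=A_P+D$ and compare its objective with that of $A_P$. Using (6) and $\|A_P+D\|_{\rm op}^2\ge\frac12\|D\|_{\rm op}^2-\|A_P\|_{\rm op}^2$, we get

$$\tfrac12\|D\|_{Q_{\rm s}}^2\le2c_1\|D\|_{Q_{\rm s}}+2\kappa_P\varepsilon^2.$$

Thus $\|D\|_{Q_{\rm s}}\lesssim\sqrt{\kappa_P}\,\varepsilon$, which bounds the gain. Now (6) at $Q_{\rm t}$ gives $L(A_P+D,Q_{\rm t})\le L(A_P,Q_{\rm t})+C\kappa_P\varepsilon^2$. The remaining claims follow. ∎

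**Theorem 3.2 (Minimax rate).** *For all $p,m,T\ge1$, $\varepsilon>0$, $\kappa\ge2$ and $B\in[\sqrt\kappa,\infty]$,*

$$R^\star_{\varepsilon,B}(\mathcal G(\kappa))\asymp\kappa\varepsilon^2\min\Big\{T,\ \log\frac{eB}{\sqrt\kappa}\Big\}.$$

*The estimator $\mathsf{SNR}_\varepsilon$ attains this rate for all $\kappa$ and $B$ simultaneously.*

The case $T=1$ recovers the minimax rate of [1]. The lower bound, proved in Appendix B, already holds for predicting scalar white noise.

DRO behaves much worse on long horizons. The next example adapts the feature-contraction mechanism of [1] to a stationary scalar target.

**Proposition 3.3 (First-order regret of DRO).** *Let $P$ be the law of two independent standard Gaussian white noises, with $p=m=1$. If $2\le\varepsilon^2\le T/2$, then for every $B\ge0$,*

$$R_{\varepsilon,B}(\mathsf{DRO}_\varepsilon,P)\ge\varepsilon\sqrt T/5,\qquad R_{\varepsilon,B}(\mathsf{SNR}_\varepsilon,P)\lesssim\varepsilon^2.$$

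## 4 Exact Long-Horizon Regret

We now fix a process $(X_t,Y_t)_{t\ge1}$ and write $P_T$ for the law of its first $T$ steps.

**Definition 4.1.** The process is *regular* if each $P_T\in\mathcal P^*$ and three quantities are bounded in $T$: the operator norm of the second-moment matrix of $P_T$, the inverse eigenvalue $1/\lambda_{P_T}$, and the gain of $A_{P_T}$. For a regular process, set $\Lambda_0=0$, $\Lambda_k=\inf_{T\ge k}\Lambda_k(P_T)$, and

$$\nu=\lim_{r\to\infty}\ \sup_{T>r}\ \lambda_{\max}\big((J\Sigma_XJ^\top)_{>r}\big).$$

Here $J$ and $\Sigma_X$ belong to $P_T$, and the subscript keeps the times $r+1,\dots,T$.

Regularity makes $\kappa_{P_T}$ bounded. If the second moments are stationary, then $\Lambda_k=k\lambda$ with $\lambda=\Lambda_1$, as one sees from $k$ disjoint translates of a finitely supported near-minimizer. This $\lambda$ is the essential infimum of the smallest eigenvalue of the spectral density of $X$.

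By a *standard model* we mean a stable, stationary state-space model with independent white process and sensor noises, nondegenerate sensor noise, and $Y_t$ linear in the state. Standard models are regular. Their $\nu$ is the peak eigenvalue of the spectral density of the steady-state smoothed estimate minus the filtered estimate (Appendix C.3).

Our main result is the following formula. It does not require stationarity or Gaussianity.

**Theorem 4.2 (Exact regret against bounded gains).** *For a regular process and $\Lambda_k<\varepsilon^2<\Lambda_{k+1}$,*

$$\lim_{B\to\infty}\liminf_{T\to\infty}\frac{R^\star_{\varepsilon,B}(P_T)}{\log B}=\lim_{B\to\infty}\limsup_{T\to\infty}\frac{R^\star_{\varepsilon,B}(P_T)}{\log B}=2k\nu .$$

*If $k=0$, then $R^\star_{\varepsilon,\infty}(P_T)$ is bounded in $T$. Both statements also hold for the robust regret of $\mathsf{SNR}_\varepsilon$.*

If the ball is instead placed around a standard white driving noise, the formula for the minimax regret holds with thresholds $\Lambda_k=k$ (Appendix C.3).

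Without a gain bound, a fixed total budget can cause regret at every step. Define

$$m_k(\ell)=\inf\{L(A+K,P_\ell):A\text{ causal},\ \operatorname{rank}K\le k\},\qquad\mu_k=\inf_{\ell\ge1}m_k(\ell)/\ell.$$

Thus $m_k(\ell)$ is the least risk of a filter that receives $k$ linear measurements of the entire record in advance.

**Theorem 4.3 (Exact regret against all linear filters).** *For a regular stationary process and $k\lambda<\varepsilon^2<(k+1)\lambda$,*

$$\lim_{T\to\infty}\frac{R^\star_{\varepsilon,\infty}(P_T)}T=\lim_{T\to\infty}\frac{R_{\varepsilon,\infty}(\mathsf{SNR}_\varepsilon,P_T)}T=\mu_0-\mu_k.$$

Here $\mu_0$ is the steady-state filtering error. In a standard model with $d$ states, $\mu_k$ is the smoothing error for all $k\ge d$. For a scalar state the transition is therefore complete at the first threshold. When $\varepsilon^2<\lambda$, the total regret is bounded. When $\varepsilon^2>\lambda$, the regret per step is the entire gap between filtering and smoothing.

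Both theorems are proved in Appendix C. Their lower bounds use the same construction, which makes an unstable causal recursion agree with a stable anticausal one.

**Lemma 4.4 (Look-ahead).** *For a regular process with $k\ge1$ and $\Lambda_k<\varepsilon^2$, there is a time $t_0$ with the following property. Let $\theta\in(0,1)$ and $t_0<t_1<\dots<t_n\le T$. Let $G_j\in\mathbb R^{k\times pT}$ have operator norm at most $M$ and be supported on times up to $t_j$. Put*

$$H_j=\sum_{i=j}^n\theta^{i-j}G_i.$$

*Then there are $X'$ with $\|X'-X\|\le\varepsilon$ and matrices $\tilde H_j$, supported on times up to $t_{j-1}$, such that*

$$\tilde H_jX'=H_jX',\qquad\|\tilde H_j\|_{\rm op}\le C\theta^{-j}.$$

*The constant $C$ depends only on the process, $k$, $\varepsilon$, $\theta$ and $M$.*

*Proof.* Since $\Lambda_k<\varepsilon^2$, there is a matrix $V$ with $k$ orthonormal rows, supported on times up to some $t_0$, such that $\|VX\|<\varepsilon$. Let $U=V+\delta\sum_j\theta^jG_j$, and let $\Pi$ project onto its row space. We have $\|U-V\|_{\rm op}\le\gamma:=\delta M/(1-\theta)$. For $\gamma<1$,

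$$\|\Pi X\|=\|(UU^\top)^{-1/2}UX\|\le\frac{\|VX\|+\gamma\sqrt{k\|\Sigma_X\|_{\rm op}}}{1-\gamma}.$$

This is at most $\varepsilon$ for some $\delta>0$ independent of $n$ and $T$. Take $X'=X-\Pi X$. Then $UX'=0$, so

$$\tilde H_j=-\theta^{-j}\Big(\delta^{-1}V+\sum_{i<j}\theta^iG_i\Big)$$

has the required properties. ∎

## 5 Nonlinear Benchmarks and Control

The look-ahead construction must cancel the sensor noise. If that noise is Gaussian and beyond the adversary's reach, the logarithm disappears, even against nonlinear filters.

**Theorem 5.1 (Regret against all causal filters).** *Let $(S,Y)$ be centered Gaussian, and let $(S',Y')$ have any law within 2-Wasserstein distance $\varepsilon$ of it. Let $V\sim\mathcal N(0,v^2I)$, $v>0$, be independent of both. Write $P$ for the law of $(S+V,Y)$ and $Q$ for that of $(S'+V,Y')$. Then*

$$L(A_P,Q)-\inf_{f\ \text{measurable, causal}}\mathbb E_Q|Y-f(X)|^2\le\big(1+\sigma_P^2/v^2\big)\varepsilon^2.$$

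*If $Y=S$ and $Y'=S'$, the left side is at most $9\,\mathsf W_2(\mathrm{law}(S),\mathrm{law}(S'))^2$, for every dimension, horizon and noise level.*

*Proof.* Couple the signals optimally, independently of $V$, and let $X'=S'+V$. Let $\tilde Q$ be the law of $(X',Y)$. Conditioning on the signals and using joint convexity gives $\mathrm{KL}(\tilde Q\|P)\le\|S'-S\|^2/(2v^2)$.

For $f$ of finite risk, put $g(x)=f(x)-A_Px$. Lemma 2.1 at $\tilde Q$ gives

$$\langle g(X'),Y'-A_PX'\rangle\le a\,\|g(X')\|,\qquad a=\|Y'-Y\|+\frac{\sigma_P}v\|S'-S\|.$$

So $f$ improves on $A_P$ by at most $2a\|g(X')\|-\|g(X')\|^2\le a^2$. Cauchy–Schwarz yields the first claim.

For the second claim, it suffices to show $\sigma_P\le2v$, a form of a bound of Hassibi and Kailath [15]. Under $P$, we have $E_t=\hat V_t-V_t$, where $\hat V_t$ is the projection of $V_t$ onto the observations up to time $t$. Each $\hat V_t$ is orthogonal to all earlier observations. Hence $\hat V$ has block-diagonal covariance, bounded by $v^2I$. The triangle inequality finishes the proof. ∎

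**Output-feedback control.** The finite-horizon upper bounds carry over to linear-quadratic control by a standard reduction. In stacked form, let the measurements be $y=O_uu+O_ww$, with $O_u$ strictly block lower triangular. Let the cost be $|F_uu+F_ww|^2$, with $F_u$ injective.

Causal policies in $y$ correspond to causal policies in the purified outputs $X=O_ww$, and this correspondence preserves linearity [16]. Factor $F_u^\top F_u=\Gamma^\top\Gamma$ with $\Gamma$ lower triangular, and set $Y=-\Gamma^{-\top}F_u^\top F_ww$. The cost equals $|Y-\Gamma u|^2$ plus a term that does not depend on the policy. So the regret of the controller $u=\Gamma^{-1}AX$ is the regret of the filter $A$.

A perturbation of $w$ of size $\varepsilon$ moves $(X,Y)$ by at most $\varepsilon(\|O_w\|_{\rm op}^2+\|F_w\|_{\rm op}^2)^{1/2}$. With this radius, the SNR guarantee of Theorem 3.2 applies. Theorem 5.1 likewise bounds the regret of the LQG controller against all nonlinear controllers when only the process noise is perturbed.

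## 6 Concluding Remarks

Causality changes Wasserstein regret in two ways. It adds a logarithm of the benchmark's gain, and it makes the leading term jump at explicit radii. SNR adapts to both effects.

The logarithm depends on the nested structure of the information. Suppose instead that each coordinate of $Y=X\sim\mathcal N(0,I_T)$ is predicted from all the others. The nominal predictor is zero. Subtracting the coordinate average from $X$ costs $\varepsilon=1$, after which $I-\mathbf 1\mathbf 1^\top$ has gain $B=T-1$ and risk $1$. The nominal predictor then has regret at least $B$.

Our lower bounds concern linear decisions, as in [1]. We leave open the value of nonlinear decisions and the behavior exactly at the thresholds.

## Appendix A. Remaining Proofs for Section 2

### A.1 Causal Regret Stability (Proof of Lemma 2.2)

Decompose $E'=(Y'-A^\circ X')+JX'$.

**Step 1: The smoother's error.** We have $\|J\|_{\rm op}^2\le\nu_P/\lambda_P\le\sigma_P^2/\lambda_P$. View the regression of all of $Y$ on all of $X$ as a static problem. Its condition number is at most

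$$1+2\|A_P\|_{\rm op}^2+2\|J\|_{\rm op}^2+\sigma_P^2/\lambda_P\le3\kappa_P.$$

By Lemma 1.1, no matrix $A^\circ+aD$, $a\in\mathbb R$, improves on $A^\circ$ under $Q$ by more than $12\kappa_P\varepsilon^2$. Optimizing over $a$ gives

$$\langle DX',Y'-A^\circ X'\rangle\le4\sqrt{\kappa_P}\,\varepsilon\,\|DX'\|.\tag{7}$$

**Step 2: Add noise.** Let $\zeta$ be an independent uniform sign. Set $X''=X'+\tau\zeta\Delta_X$, with second-moment matrix $\Sigma''$. Then

$$\|DX'\|^2\le\|DX''\|^2\le\|DX'\|^2+\tau^2\varepsilon^2\|D\|_{\rm op}^2,$$

$$\langle DX',JX'\rangle=\langle DX'',JX'\rangle\le\langle DX'',JX''\rangle+\sqrt{\kappa_P}\,\varepsilon\,\|DX''\|.\tag{8}$$

Let $s_i^2$ be the eigenvalues of $\Sigma_X^{-1/2}\Sigma''\Sigma_X^{-1/2}$, with $s_i\ge0$. They satisfy

$$s_i^2\ge\tau^2/2,\qquad\sum_i(s_i-1)^2\le2\varepsilon^2/\lambda_P.\tag{9}$$

The first bound follows from

$$\|u^\top X\|^2\le2\|u^\top X'\|^2+2\|u^\top\Delta_X\|^2\le2\tau^{-2}\,u^\top\Sigma''u.$$

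For the second, take orthonormal eigenvectors $u_i$. The triangle inequality gives $|s_i-1|\le\|u_i^\top\Sigma_X^{-1/2}(X''-X)\|$. Sum the squares and use $\|X''-X\|^2\le2\varepsilon^2$.

**Step 3: Apply the entropy inequality.** Let $\bar P$ and $\bar Q$ be the laws of $(G,JG)$ for $G\sim\mathcal N(0,\Sigma_X)$ and $G\sim\mathcal N(0,\Sigma'')$, respectively. Since $J\Sigma_X=\mathbb E[EX^\top]$, the normal equations show that $A_{\bar P}=0$. Hence $\sigma_{\bar P}^2=\nu_P$. Also,

$$2\,\mathrm{KL}(\bar Q\|\bar P)=h:=\sum_i\phi(s_i),\qquad\phi(x)=x^2-1-2\log x.$$

Lemma 2.1 with $g(x)=Dx$ gives $\langle DX'',JX''\rangle\le\sqrt{\nu_Ph}\,\|DX''\|$, because both sides depend only on second moments. Together with (7) and (8), this proves (4) with $h$ in place of $h_\tau$.

**Step 4: Bound the entropy.** For $0<x_0\le1$ and $x\ge x_0$,

$$\phi(x)\le2\log(e/x_0)\,(x-1)^2.\tag{10}$$

To see this, write $\phi(x)=(x-1)^2+2(x-1-\log x)$. If $x\ge1$, the last bracket is at most $(x-1)^2/2$. If $x<1$, it equals $\sum_{j\ge2}(1-x)^j/j\le(1-x)^2\big(\frac12+\log\frac1x\big)$.

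Choice (i) follows from (9) and (10) with $x_0=\tau/\sqrt2$.

For (ii), suppose that $k+1$ of the $s_i$ are less than $s$. Then all nonzero $u$ in some $(k+1)$-dimensional subspace satisfy $\|u^\top X'\|\le\|u^\top X''\|<s\|u^\top X\|$. For these vectors, $\|u^\top\Delta_X\|>(1-s)\|u^\top X\|$. Summing squares over an orthonormal basis gives $\|\Delta_X\|^2>(1-s)^2\Lambda_{k+1}(P)$, a contradiction.

So at most $k$ indices have $s_i<s$. Each contributes $\phi(s_i)\le-2\log s_i\le\log(2/\tau^2)$. For the other indices, apply (10) with $x_0=s$. This proves (ii).

Finally, (1) and (4) give

$$L(A_P,Q)-L(A_P+D,Q)\le c_\tau^2+\tau^2\varepsilon^2\|D\|_{\rm op}^2.$$

If $A_P+D$ has gain at most $B$, then $\|D\|_{\rm op}\le2B$. This proves (5). ∎

## Appendix B. Remaining Proofs for Section 3

### B.1 Minimax Rate (Proof of Theorem 3.2)

The upper bound follows from Lemma 3.1, together with (3) and with (5) at $\tau=\sqrt\kappa/B$.

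For the lower bound, it suffices to bound $R^\star_{\varepsilon,B}(P)$ for one $P\in\mathcal G(\kappa)$. We give scalar examples. In higher dimensions, add independent $\mathcal N(0,\varepsilon^2)$ observation coordinates and zero responses. Put

$$\beta=\sqrt{\kappa-1},\qquad n=\min\{T,\lfloor\log_2(B/\beta)\rfloor\},\qquad X\sim\mathcal N(0,\varepsilon^2I_T).$$

We must prove a lower bound of order $(n+1)\kappa\varepsilon^2$.

**The case $n<16$.** Let $Y_1=\beta Z$ with $Z\sim\mathcal N(0,\varepsilon^2)$ independent of $X$, and let the other responses vanish. Then $\kappa_P=\kappa$. Replace $X_1$ by $X_1\pm Z$, at distance at most $\varepsilon$.

A filter with first coefficient $\alpha$ now has risk at least $\varepsilon^2(\beta^2\mp2\alpha\beta+2\alpha^2)$. The benchmark with coefficient $\pm\beta/2$ has risk $\varepsilon^2\beta^2/2$. For one of the two signs, the regret is at least $\beta^2\varepsilon^2/2\ge\kappa\varepsilon^2/4$.

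**The case $n\ge16$.** Let $Y_t=\beta X_{t+1}$ for $t<T$ and $Y_T=0$. Then $A_P=0$ and $\kappa_P=\kappa$. Let $u$ be the unit vector proportional to $(2^{-1},\dots,2^{-n},0,\dots,0)$. Set $X'=X-uu^\top X$ and $Y'=Y$, so that $\|\Delta\|=\varepsilon$. For $t<n$, define

$$(\bar Dx)_t=\tfrac34\beta\sum_{s=t+1}^n2^{t+1-s}x_s,\qquad(Dx)_t=-\tfrac34\beta\sum_{s=1}^t2^{t+1-s}x_s,$$

and let the other rows vanish. Since $u^\top X'=0$, we have $DX'=\bar DX'$. The matrix $D$ is causal, with $\|D\|_{\rm op}\le2^n\beta\le B$. Also $\|\bar D\|_{\rm op}\le\frac32\beta$. Direct calculation gives

$$\langle\bar DX,Y\rangle=\tfrac34(n-1)\beta^2\varepsilon^2,\qquad\|\bar DX'\|^2\le\|\bar DX\|^2\le\tfrac34(n-1)\beta^2\varepsilon^2,$$

and $|\langle\bar Duu^\top X,Y\rangle|\le\frac32\beta^2\varepsilon^2$. By (1),

$$\Phi_{\varepsilon,B}(P)\ge\tfrac34(n-5)\beta^2\varepsilon^2\ge\tfrac38(n-5)\kappa\varepsilon^2\ge4\kappa\varepsilon^2.$$

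Lemma 3.1 now gives $R^\star_{\varepsilon,B}(P)\ge\Phi_{\varepsilon,B}(P)/4\gtrsim n\kappa\varepsilon^2$. ∎

### B.2 First-Order Regret of DRO (Proof of Proposition 3.3)

Here $A_P=0$, $\kappa_P=2$ and $\nu_P=0$. Letting $\tau\downarrow0$ in (5) gives $\Phi_{\varepsilon,B}(P)\lesssim\varepsilon^2$ for all finite $B$, and hence also for $B=\infty$. Lemma 3.1 gives the SNR bound.

For DRO, put $j=\lfloor\varepsilon^2/2\rfloor$, $r=\sqrt{T-j}$ and $\alpha=\sqrt{r/\varepsilon}\ge1$. Form the source $(\tilde X,Y)$ by replacing $X_t$ with $Y_t/\alpha$ for $t\le j$. The squared transport cost is at most $2j\le\varepsilon^2$.

Consider the filter $\operatorname{diag}(\alpha I_j,0)$ and a perturbation of the source of size at most $\varepsilon$. If the perturbation has size $y$ on the times after $j$, the risk is at most

$$(1+\alpha^2)(\varepsilon^2-y^2)+(r+y)^2\le(r+\varepsilon)^2,$$

because $\alpha^2(\varepsilon+y)\le2r$.

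Conversely, the adversary may multiply $Y_{j+1},\dots,Y_T$ by $1+\varepsilon/r$. These responses are independent of $\tilde X$. So every $A\in\mathcal A$ has worst-case risk at least

$$(r+\varepsilon)^2+\sum_{t\le j}\|Y_t-(A\tilde X)_t\|^2.$$

Every DRO minimizer therefore has leading block $\alpha I_j$. Its regret at $P$ is

$$\|A\|_{\rm F}^2\ge j\alpha^2\ge\varepsilon r/4\ge\varepsilon\sqrt T/5.\qquad∎$$

## Appendix C. Remaining Proofs for Section 4

By Lemma 3.1 and regularity, it suffices to prove both theorems for $\Phi_{\varepsilon,B}(P_T)$. Constants $C$ may depend on the process and on fixed parameters, but never on $T$, $B$ or $n$.

Let $b=WX$ be the normalized innovations, where $W$ is the inverse Cholesky factor of $\Sigma_X$. The matrix $W$ is causal and has uniformly bounded norm. The variables $b_t$ and $E_t$ do not depend on $T$.

Define the infinite matrix $N$ by $N_{ts}=\mathbb E[E_tb_s^\top]$. It is bounded and strictly block upper triangular, and its section at horizon $T$ maps $b$ to $JX$. If $N_{>r}$ is its restriction to times after $r$, then $\|N_{>r}\|_{\rm op}^2$ decreases to $\nu$.

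### C.1 Bounded Gains (Proof of Theorem 4.2)

**Upper bound.** Fix $r$. The first $r$ time steps contribute at most $4r\kappa_{P_T}\varepsilon^2$ to (1). For the other steps, replace $Y_1,\dots,Y_r$ by zero under both laws and apply Lemma 2.2. The modified reference law has no larger condition number, and its value of $\nu_P$ is at most $\|N_{>r}\|_{\rm op}^2$.

Use choice (ii) with $s=1-\varepsilon/\sqrt{\Lambda_{k+1}}$ and $\tau=1/B$. For $T>\max\{r,k\}$ and all large $B$, (5) gives

$$\Phi_{\varepsilon,B}(P_T)\le C(r+1)+\Big(C+\|N_{>r}\|_{\rm op}\sqrt{2k\log B+C}\Big)^2.$$

Divide by $\log B$, let $B\to\infty$, and then let $r\to\infty$. For $k=0$, the right side does not depend on $B$, which proves the boundedness claim.

**Lower bound.** We may assume $k\ge1$ and $\nu>0$. Fix $\theta\in(0,1)$ and $0<\eta<\sqrt\nu/2$.

*Step 1: Choose time windows.* For every $r$ we have $\|N_{>r}\|_{\rm op}\ge\sqrt\nu$. So after any given time there are a finite interval $I$ and a unit vector $g$ supported on $I$ such that

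$$\big|\mathbb E[E_I\,(g^\top b)]\big|\ge\sqrt\nu-\eta.$$

Here $E_I$ stacks the errors at times in $I$.

Starting after the time $t_0$ of Lemma 4.4, choose such pairs $(I_{j,a},g_{j,a})$ for $j\ge1$ and $1\le a\le k$, one after another in lexicographic order. By Bessel's inequality, we can start the window following $I$ at a time $t$ so late that

$$\sum_{s\ge t}\|\mathbb E[E_Ib_s^\top]\|_{\rm F}^2\le\eta^2(1-\theta^2).\tag{11}$$

Let $t_j$ be the last time in $I_{j,k}$. Fix $n\ge1$ and $T\ge t_n$. Let $G_j$ have rows $g_{j,a}^\top W$, and apply Lemma 4.4. Let $Q$ be the law of the resulting pair $(X',Y)$.

*Step 2: A noncausal improvement under $P_T$.* Put

$$\xi_{j,a}=(H_jX)_a=\sum_{i=j}^n\theta^{i-j}g_{i,a}^\top b,\qquad z_{j,a}=\mathbb E[E_{I_{j,a}}\,\xi_{j,a}].$$

The variables $g_{i,a}^\top b$ are orthonormal, so $\|\xi_{j,a}\|^2\le(1-\theta^2)^{-1}$. By (11) and Cauchy–Schwarz, the terms with $i>j$ change $z_{j,a}$ by at most $\eta$. Hence $\sqrt\nu-2\eta\le|z_{j,a}|\le C$.

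Define $\bar Dx$ to equal $(1-\theta^2)\,z_{j,a}\,(H_jx)_a$ on each $I_{j,a}$ with $j\le n$, and zero elsewhere. Then

$$2\langle\bar DX,E\rangle-\|\bar DX\|^2\ge(1-\theta^2)\sum_{j,a}|z_{j,a}|^2\ge kn(1-\theta^2)(\sqrt\nu-2\eta)^2.\tag{12}$$

*Step 3: Transfer to $Q$.* The map $x\mapsto(G_jx)_j$ has norm at most $\|W\|_{\rm op}$. Geometric summation has norm at most $(1-\theta)^{-1}$. Thus $\|\bar D\|_{\rm op}\le C$ and $\|\bar D\Delta_X\|\le C$. Since $\bar D$ has rank at most $kn$, both $\|\bar D\|_{\rm F}$ and $\|\bar DX\|$ are at most $C\sqrt n$. Now expand

$$\langle\bar DX',E'\rangle=\langle\bar DX,E\rangle+\langle\bar D\Delta_X,E\rangle+\langle\bar DX',E'-E\rangle.$$

By these bounds and (2), replacing $(X,E)$ with $(X',E')$ changes the left side of (12) by at most $C\sqrt n$.

*Step 4: Make the improvement causal.* Define $D$ like $\bar D$, with $\tilde H_j$ in place of $H_j$. Each $I_{j,a}$ lies after $t_{j-1}$, so $D$ is causal. Moreover, $DX'=\bar DX'$ and $\|A_{P_T}+D\|_{\rm op}\le C_0\theta^{-n}$ for a constant $C_0$.

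Choose $n=\lfloor\log(B/C_0)/\log(1/\theta)\rfloor$. Then $A_{P_T}+D$ is an admissible benchmark. By (1),

$$\liminf_{B\to\infty}\liminf_{T\to\infty}\frac{\Phi_{\varepsilon,B}(P_T)}{\log B}\ge k(\sqrt\nu-2\eta)^2\,\frac{1-\theta^2}{\log(1/\theta)}.$$

As $\eta\downarrow0$ and $\theta\uparrow1$, the right side tends to $2k\nu$. ∎

### C.2 All Linear Filters (Proof of Theorem 4.3)

By stationarity, $\|E_t\|^2$ is nonincreasing in $t$, so $m_0(T)/T\to\mu_0$. By (2), $L(A_{P_T},Q)=m_0(T)+O(\sqrt T)$ uniformly over the ball. It remains to show that

$$\frac1T\inf_{Q\in\mathcal B_\varepsilon(P_T)}\ \inf_{A\in\mathcal A}L(A,Q)\longrightarrow\mu_k.\tag{13}$$

**Lower bound in (13).** Fix $Q$ in the ball and a causal minimizer $A$ of $L(\cdot,Q)$.

Apply Gram–Schmidt to the coordinates of $X'$ in time order, dropping zero residuals. This gives a vector $b'$ with orthonormal coordinates. The matrix $K=\mathbb E[Y'b'^\top]$ has operator norm at most $C$. We have $AX'=K_\triangle b'$, where $K_\triangle$ is the causal part of $K$.

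We use the classical bound on triangular truncation [17]. Repeatedly halving the time interval writes $K_\triangle$ as a sum of $1+\lceil\log_2T\rceil$ matrices. Each consists of submatrices of $K$ with disjoint rows and columns, so each has norm at most $\|K\|_{\rm op}$. With $\Sigma'=\mathbb E[X'X'^\top]$, this gives

$$\|A\Sigma'^{1/2}\|_{\rm op}=\|K_\triangle\|_{\rm op}\le C\log T.\tag{14}$$

Let $\omega^2$ be the $(k+1)$st smallest eigenvalue of $\Sigma'$. Projecting $X=X'-\Delta_X$ onto the bottom $k+1$ eigenvectors gives $\sqrt{(k+1)\lambda}\le\sqrt{k+1}\,\omega+\varepsilon$. Thus $\omega\ge\sqrt\lambda-\varepsilon/\sqrt{k+1}>0$.

Let $\Pi$ project onto the bottom $k$ eigenvectors, and put $A_1=A-A\Pi$. By (14),

$$\|A_1\|_{\rm op}\le C\log T,\qquad\|A\Pi X'\|\le\sqrt k\,\|A\Sigma'^{1/2}\|_{\rm op}\le C\log T.$$

The matrix $A_1$ is causal plus rank at most $k$, and

$$Y-A_1X=(Y'-AX')-\Delta_Y+A\Pi X'+A_1\Delta_X.$$

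Therefore $\sqrt{\mu_kT}\le\sqrt{m_k(T)}\le\sqrt{L(A,Q)}+C\log T$, uniformly in $Q$.

**Upper bound in (13).** For $k=0$, take $Q=P_T$. Otherwise, fix a length $\ell$, a causal matrix $A_0$ of horizon $\ell$, and matrices $K\in\mathbb R^{m\ell\times k}$ and $G\in\mathbb R^{k\times p\ell}$.

Use the blocks $(t_{j-1},t_j]$, where $t_j=t_0+j\ell$ and $n=\lfloor(T-t_0)/\ell\rfloor$. Write $x^{(j)}$ for the $j$th block of $x$, and set $G_jx=Gx^{(j)}$. Apply Lemma 4.4, and let $Q$ be the law of $(X',Y)$.

Let $\bar Ax$ equal $A_0x^{(j)}+KH_jx$ on block $j$, and zero at the at most $t_0+\ell$ remaining times. Replacing $H_j$ by $\tilde H_j$ gives a causal filter with the same risk under $Q$.

The matrix $\bar A$ differs from the block-diagonal repetition of $A_0+KG$ by at most $\|K\|_{\rm op}\|G\|_{\rm op}\,\theta/(1-\theta)$ in operator norm. In particular, $\|\bar A\Delta_X\|=O(1)$. By stationarity,

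$$\limsup_{T\to\infty}\sqrt{L(\bar A,Q)/T}\le\sqrt{L(A_0+KG,P_\ell)/\ell}+\frac\theta{1-\theta}\|K\|_{\rm op}\|G\|_{\rm op}\|X_1\|.$$

Let $\theta\downarrow0$, and then take the infimum over $\ell$, $A_0$, $K$ and $G$. This proves (13). ∎

### C.3 State-Space Models and Noise Perturbations

**Standard models.** With $d$ states, the innovations form of the smoother [18] gives

$$N_{ts}=U_tF_{t+1}\cdots F_{s-1}V_s\qquad(s>t).$$

The $d\times d$ matrices $F_t$ are the transposed closed-loop matrices of the Kalman filter. For a standard model, the Riccati recursion converges to its stabilizing solution [18]. So the coefficients converge, and the products decay exponentially and uniformly. Hence the filter has bounded gain. Stability bounds the second moments, and the sensor noise bounds $\lambda_{P_T}$ from below. The model is therefore regular.

After reindexing, $N_{>r}$ converges in operator norm to the steady-state Toeplitz operator. Its squared norm is the spectral peak described in Section 4.

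If the $F_t$ are invertible, then

$$N_{ts}=\big[U_t(F_1\cdots F_t)^{-1}\big]\big[F_1\cdots F_{s-1}V_s\big]\qquad(s>t).$$

So each finite section of $N$ is causal plus rank at most $d$, and the same holds for the smoother $A_P+NW$. Invertible matrices are dense, so in general the smoother is a limit of such matrices. Thus $m_k(\ell)$ equals the smoother's risk for all $k\ge d$.

**Balls around the driving noise.** Suppose that a regular process is a linear image of standard white noise $w$ at each horizon, and that the adversary perturbs $w$ by at most $\varepsilon$. Use the innovations $b=Ow$ as observations. This changes gains by bounded factors and leaves $N$ unchanged. Since $OO^\top=I$, the thresholds become $\Lambda_k=k$.

Every admissible perturbation moves $b$ by at most $\varepsilon$ and $Y$ by at most $C\varepsilon$. Conversely, any perturbation $\Delta_b$ of size at most $\varepsilon$ is realized by $\Delta_w=O^\top\Delta_b$.

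The upper and lower bounds in Appendix C.1 use the exact budget only for the observations, in Lemma 2.2(ii) and Lemma 4.4. Their other steps need only $\|\Delta\|\le C$. So does the first inequality of Lemma 3.1, whose proof involves just the two laws $P$ and $Q$. The minimax formula of Theorem 4.2 therefore holds for $k<\varepsilon^2<k+1$. ∎
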